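# A Dichotomy for the Exact Computation of Averages in Nonnegatively Weighted Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite domain and a finite set of constraint functions, of any arities, with nonnegative algebraic values. Every instance with a solution then carries a Gibbs distribution. We classify the complexity of computing exactly, from an instance and one solution, the mean of a fixed observable that is a sum over subinstances of bounded size. The problem is either solvable in polynomial time or #**P**-hard on instances of bounded degree, and the criterion is decidable. The same follows for variances and cumulants of any fixed order. If no solution is supplied, a single further case appears, in which the problem is equivalent to satisfiability.

The classification contains the known dichotomy for nonnegatively weighted counting constraint satisfaction, and its proof does not use that dichotomy. As an application, the susceptibility of the Ising model is #**P**-hard at every fixed nontrivial choice of positive algebraic parameters.

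## 1. Introduction

Averages over large sets of combinatorial objects are usually estimated by sampling. One would like to know when this is necessary, that is, when the average cannot be computed exactly. Schulman and Vazirani [17] met this question in their study of optimal estimators, and settled one case by proving that the average size of a matching is #**P**-hard. Later work [18, 16] did the same for the principal averages of the Ising, hard-core and monomer-dimer models.

For the underlying counting problems far more is known. Every weighted counting constraint satisfaction problem (#CSP) over a finite domain is either in polynomial time or #**P**-hard [1, 9, 8, 7]. Sinclair and Srivastava [18] pointed out that averages lack an analogous theory. This paper supplies one, for all nonnegative weights.

The difficulty is that an average is a quotient, and whatever is hard about the numerator and denominator may cancel. Counting the proper 3-colorings of a graph is #**P**-hard, yet on average exactly a third of the vertices are red. If a hard model runs independently beside an easy one, all averages of the second remain easy. A classification must account for every such cancellation. Its algorithm must also work in models where we can neither count the solutions nor decide whether a partial assignment extends to one.

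Our approach is to ask which *ratios of probabilities* can be computed from an oracle for the average. Join two partial assignments when their ratio can be computed, and call the connected components *cells*. We show that conditioning on a cell does not change the mean of the corresponding term of the observable. Then either the interior of the cells is rich enough to express a #**P**-hard problem, or it is simple enough that the distribution on a cell can be maintained while the constraints are inserted one at a time. The hard part of the model lies between the cells, and the algorithm never has to examine it.

## 2. The model and our results

A *model* $\mathcal M$ consists of a finite domain $D$, activities $\lambda:D\to\mathbb R_{>0}$, and a finite set $\mathcal F$ of nonnegative functions on powers of $D$, of arities between $1$ and $r$. An *instance* $I$ consists of variables and constraints $(f;v_1,\dots,v_k)$ with $f\in\mathcal F$. Constraints may be repeated, and so may variables within a constraint. The *degree* of $I$ is the largest number of occurrences of a variable. An assignment $\sigma$ has weight

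$$w_I(\sigma)=\prod_v\lambda(\sigma(v))\prod_{(f;v_1,\dots,v_k)}f(\sigma(v_1),\dots,\sigma(v_k)),$$

and is a *solution* if its weight is positive. We write $P$ and $E$, or $E_I$, for probability and expectation under the Gibbs distribution, which is proportional to $w_I$.

A *part* of $I$ is a set $A$ of variables and constraints that includes the variables of each of its constraints. It is itself an instance, and need not be connected. An *observable of order $m$* specifies a real function $g_A$ on the assignments of each instance $A$ with $|A|\le m$, consistently with isomorphisms of instances. Its value is

$$O(\sigma)=\sum_{A\text{ a part of }I,\ |A|\le m}g_A(\sigma|_A).$$

Examples are magnetization, energy, and the number of monochromatic triangles. Sums and products of observables are observables, since a union of parts is a part.

All numbers defining $\mathcal M$ and $O$ lie in a fixed real algebraic number field $\mathbb K$. Reductions are polynomial time Turing reductions. Our problem is the following.

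> $\mathrm{AVG}(\mathcal M,O)$: given an instance $I$ and one solution of $I$, compute $E_I[O]$.

A Markov chain would need such a solution as its starting state. Corollary 5 treats the problem without it.

To state the criterion, put $S(a,b)=\{(a_i,b_i):i\le k\}$ for $a,b\in D^k$. An *adjacency* is a family $\mathcal S$ of subsets of $D\times D$ that contains the diagonal and is closed under subsets and transposition. We write $a\sim b$ if $S(a,b)\in\mathcal S$.

For a tuple $y$ of distinct variables, let $R(I;y)$ be the set of values $\sigma(y)$ taken by solutions. The *cells* of $R(I;y)$ are the connected components of the graph that $\sim$ induces on it.

**Definition 1.** The pair $(\mathcal M,O)$ is *tame* if some adjacency has the following properties, for every instance $I$ and all disjoint tuples $y,z$ of distinct variables with total length at most $N=3|D|^3+r+m$.

- **(T1)** If $a\sim b$ in $R(I;y)$ and $C$ is a cell of $R(I;y,z)$, then
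$$P(\sigma(y,z)\in C\mid\sigma(y)=a)=P(\sigma(y,z)\in C\mid\sigma(y)=b).$$
- **(T2)** If $(u,c)$ and $(u',c)$ lie in one cell of $R(I;y,z)$, then
$$P(\sigma(z)=c\mid\sigma(y)=u)=P(\sigma(z)=c\mid\sigma(y)=u').$$
- **(T3)** If $y$ lists the variables of a part $A$ with $|A|\le m$, then $E[g_A\mid\sigma(y)\in C]=E[g_A]$ for every cell $C$ of $R(I;y)$.

Two examples show the range of the definition. If $\mathcal S$ contains every set, there is only one cell, and (T2) is a form of the balance condition that governs counting [9, 8].

For the second example, an *automorphism* of $\mathcal M$ is a permutation of $D$ preserving $\lambda$ and every $f$. Let $\mathcal S$ consist of the subsets of graphs of automorphisms. Then the cells are orbits, and (T1) and (T2) hold in every model. Condition (T3) says that symmetry alone determines the mean, as it does for the red vertices of a 3-coloring.

**Theorem 2.** *If $(\mathcal M,O)$ is tame, then $\mathrm{AVG}(\mathcal M,O)$ is solvable in polynomial time. Otherwise there is a $\Delta$, depending on $\mathcal M$ and $O$, such that it is #**P**-hard on instances of degree at most $\Delta$.*

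Although Definition 1 quantifies over all instances, it can be checked.

**Theorem 3.** *It is decidable whether a given pair $(\mathcal M,O)$ is tame.*

Let $\mathcal M^d$ be the model on $D^d$ whose activities and constraint functions are products over the $d$ coordinates. It describes $d$ independent samples from $\mathcal M$. A polynomial of degree $d$ in the means of several observables is therefore the mean of one observable of $\mathcal M^d$. This gives:

**Corollary 4.** *Fix a model, finitely many observables, and a polynomial in their means with real algebraic coefficients, such as a variance or cumulant. Computing it from an instance and a solution is either in polynomial time or #**P**-hard on instances of bounded degree, according to a decidable criterion.*

**Corollary 5.** *For fixed $\mathcal M$ and $O$, consider the problem of computing $E_I[O]$ from $I$ alone, or reporting that $I$ has no solution. It is in polynomial time, or Turing equivalent to satisfiability, or #**P**-hard.*

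**Proof.** Only tame pairs need discussion. For a fixed finite constraint language, finding a solution reduces to deciding whether one exists: pass to the core, where constants may be added [6]. By Theorem 2, our problem is thus equivalent to the decision problem for the supports of the functions in $\mathcal F$. That problem is in **P** or **NP**-complete, by the theorem of Bulatov [2] and Zhuk [20]. ∎

The 3-coloring example shows that the middle case occurs.

For most models with positive weights the criterion is explicit. Call distinct $x,x'\in D$ *parallel* if, for every $f\in\mathcal F$ and every argument position, putting $x$ or $x'$ in that position gives proportional functions of the remaining arguments.

**Theorem 6.** *Suppose that every $f\in\mathcal F$ is strictly positive and no two values are parallel. Then $(\mathcal M,O)$ is tame if and only if, for each $A$ with $|A|\le m$, the unweighted average of $g_A$ is the same on all orbits of assignments under the automorphism group of $\mathcal M$.*

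The Ising model has $D=\{+1,-1\}$ and one binary function, equal to $1$ on equal spins and $\beta$ on unequal spins. Its *susceptibility* is the variance of the number of positive spins.

**Corollary 7.** *For every fixed algebraic $\beta>0$ with $\beta\ne1$, and all fixed positive algebraic activities, computing the susceptibility is #**P**-hard on connected simple graphs of some bounded degree.*

### Earlier work on averages

Sinclair and Srivastava [18] recover a partition function from its logarithmic derivative by rational interpolation, and use theorems of Lee–Yang type to exclude common factors. Schulman, Sinclair and Srivastava [16] replace those theorems by ideas from symbolic integration. Both papers concern particular models and observables. We also interpolate, but must allow cancellation, since it is the source of the new tractable cases.

For the ferromagnetic susceptibility, [18] proves hardness when the activity is part of the input. It conjectures hardness at fixed activity, including zero field, which Corollary 7 confirms. Our degree bounds, unlike those of [18], are not explicit.

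Galanis, Štefankovič and Vigoda [10, 11] study the approximation of averages. The idea of reading a local expectation from a global one by attaching gadgets appears in their work.

### Partition functions

Adjoin to any model a value $*$ of activity $1$. Let each $f$ equal $1$ on $(*,\dots,*)$ and $0$ on all other tuples involving $*$. On a connected instance with $n$ variables and original partition function $Z$, the mean number of stars is $n/(1+Z)$, and a solution is always at hand. Theorems 2 and 3 therefore contain the decidable dichotomy for nonnegative #CSP, due to Bulatov [1], Dyer and Richerby [9], and Cai, Chen and Lu [8].

Our proof of Theorem 2 uses two more special results. A *Mal'tsev operation* is a ternary operation $\varphi$ with $\varphi(\alpha,\beta,\beta)=\varphi(\beta,\beta,\alpha)=\alpha$.

**Theorem 8** (Bulatov and Dalmau [3]). *Fix finitely many relations on a finite set, all preserved by one Mal'tsev operation. In polynomial time one can find a solution to a system of constraints using these relations and constants, or determine that there is none.*

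A *bipartite system* is a nonnegative matrix $B$ indexed by $X\times Y$, with positive activities on $X$ and $Y$. On a bipartite graph with specified sides, left vertices take values in $X$, right vertices take values in $Y$, and each edge contributes an entry of $B$.

**Theorem 9** (Govorov, Cai and Dyer [12], extending Bulatov and Grohe [5]). *If a bipartite system with algebraic weights has a strictly positive matrix of rank at least two, its partition function is #**P**-hard on graphs of some bounded degree.*

This is Theorem 3.2 of [12] for the symmetric matrix with off-diagonal blocks $B,B^{\mathsf T}$ and zero diagonal blocks. On a connected graph, the partition function of that matrix is zero or a sum of two bipartite partition functions.

## 3. Computing the mean in the tame case

Throughout this section we fix an adjacency satisfying Definition 1.

**Lemma 10.** *Let $|y|+|z|\le N$. The projection on $y$ of a cell $C$ of $R(I;y,z)$ is a cell $C'$ of $R(I;y)$. The law of $\sigma(y)$ given $\sigma(y,z)\in C$ equals its law given $\sigma(y)\in C'$.*

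**Proof.** Projection preserves adjacency, so $C$ projects into a cell $C'$. By (T1), $P(\sigma(y,z)\in C\mid\sigma(y)=a)$ is constant over $a\in C'$. It is positive for some $a$. ∎

**Lemma 11.** *Let $2|y|+|z|\le N$. Form $I'$ from two copies of $I$ by identifying the copies of $z$, and call the copies of the other tuple $y,y'$. If $(u,u,c)$, $(u,u',c)$ and $(u',u',c)$ lie in one cell of $R(I';y,y',z)$, then in $I$ the laws of $\sigma(z)$ given $\sigma(y)=u$ and given $\sigma(y)=u'$ coincide.*

**Proof.** Call these laws $p,p'$. Put $\langle p,p'\rangle=\sum_s p(s)p'(s)/\lambda(s)$, where the activity of a tuple is the product of the activities of its entries. Condition (T2) for $I'$ gives

$$\frac{p(c)^2}{\langle p,p\rangle}=\frac{p(c)p'(c)}{\langle p,p'\rangle}=\frac{p'(c)^2}{\langle p',p'\rangle}>0.$$

Thus the Cauchy–Schwarz inequality for $p,p'$ is an equality, and $p=p'$. ∎

Computing $R(I;y)$ may be **NP**-hard even in a tame model. The next lemma lets us explore one cell nevertheless. Its second step adapts the construction of a Mal'tsev operation from rectangularity in [4, 9].

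**Lemma 12.** *Fix $a\sim b$. Given $I$, $y$ and a solution $\sigma$ with $\sigma(y)=a$, one can in polynomial time find a solution $\tau$ with $\tau(y)=b$, or determine that there is none.*

**Proof.** *Step 1: restricting the values.* Consider the instance whose variables are the elements of $D^2$, and which has every constraint satisfied by both coordinate maps $\pi_1,\pi_2$. If $p$ is a solution of it, and $\sigma,\tau$ are solutions of any instance, then $p(\sigma,\tau):v\mapsto p(\sigma(v),\tau(v))$ is again a solution.

The restrictions of $\pi_1$ and $\pi_2$ to the set of variables $S(a,b)$ are adjacent. By Lemma 10 there is a path of solutions

$$\pi_1=p_0\sim p_1\sim\dots\sim p_n$$

with $p_n(a_i,b_i)=b_i$ for all $i$. For $x\in D$ let $\varepsilon_x$ be the $|D|!$-th iterate of the map $p_n(x,\cdot)$. It is idempotent. Let $L_x$ be its image, and note that $b_i\in L_{a_i}$.

In any instance with a distinguished solution $\sigma$, call a solution $\tau$ *restricted* if $\tau(v)\in L_{\sigma(v)}$ for all $v$. We have two facts.

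(i) If $\tau$ is a solution, then $v\mapsto\varepsilon_{\sigma(v)}(\tau(v))$ is a restricted solution. It agrees with $\tau$ wherever $\tau(v)\in L_{\sigma(v)}$.

(ii) On every tuple of variables, a restricted solution $\tau$ takes its value in the same cell as $\sigma$.

For (i), apply $p_n(\sigma,\cdot)$ repeatedly. For (ii), this iteration returns $\tau$ itself, so $\tau=p_n(\sigma,\tau')$ for some solution $\tau'$. The solutions $p_j(\sigma,\tau')$ then form a path from $\sigma$ to $\tau$.

By (i), it suffices to search among restricted solutions.

*Step 2: a Mal'tsev operation.* Let $I^*$ have a variable $(x;\alpha,\beta,\gamma)$ for every $x\in D$ and $\alpha,\beta,\gamma\in L_x$, and every constraint satisfied by all four coordinate maps. Distinguish the first coordinate map. The other three, $\tau_1,\tau_2,\tau_3$, are restricted solutions.

Let $y^*$ list the variables $(x;\alpha,\beta,\beta)$ with $\alpha\ne\beta$, and let $z^*$ list the variables $(x;\alpha,\alpha,\gamma)$. Each list has length at most $|D|^3$. On $(y^*,z^*)$, the solutions $\tau_1,\tau_2,\tau_3$ have values of the form $(u,c)$, $(u',c)$, $(u',c')$.

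Double $I^*$ along $z^*$, together with its distinguished solution. The pairs $(\tau_1,\tau_1)$, $(\tau_1,\tau_2)$ and $(\tau_2,\tau_2)$ define restricted solutions of the doubled instance. By (ii), Lemma 11 applies. Hence some solution of $I^*$ takes the value $(u,c')$, and by (i) some restricted solution $\varphi$ does. This says precisely that each $\varphi(x;\cdot,\cdot,\cdot)$ is a Mal'tsev operation on $L_x$.

Since $\varphi$ is a solution, these operations jointly preserve each relation

$$\{t\in L_{s_1}\times\dots\times L_{s_k}:f(t)>0\},\qquad f\in\mathcal F,\quad f(s)>0.$$

Combine them into one Mal'tsev operation on the disjoint union of the $L_x$: on a triple $(\alpha,\beta,\gamma)$ not contained in one $L_x$, return $\gamma$ if $\alpha=\beta$ and $\alpha$ otherwise. The search for a restricted solution with $\tau(y)=b$ uses only the displayed relations and constants, so Theorem 8 applies. ∎

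**Proof of Theorem 2, tame case.** Let $\sigma_0$ be the given solution. Let $I_t$ consist of all the variables of $I$ and its first $t$ constraints. For $|y|\le N$, let $C_t(y)$ be the cell of $\sigma_0(y)$ in $R(I_t;y)$. Let $\mu_t^y$ be the law of $\sigma(y)$ in $I_t$, conditioned on this cell.

We can list $C_t(y)$ by breadth-first search, using Lemma 12 and keeping a solution for each value found. By Lemma 10, the laws $\mu_t^y$ are consistent under taking marginals.

The one-variable laws determine the others. Indeed, let $v$ be a variable outside $y$. By (T2), for $(u,c)\in C_t(y,v)$ the quotient $\mu_t^{y,v}(u,c)/\mu_t^y(u)$ depends only on $c$. Summing over $u$ identifies it:

$$\mu_t^{y,v}(u,c)=\frac{\mu_t^y(u)\,\mu_t^v(c)}{\sum_{u':(u',c)\in C_t(y,v)}\mu_t^y(u')}.\tag{1}$$

Next let $y$ include all variables of constraint $t+1$, and write $\tilde f(a)$ for the value of that constraint when $\sigma(y)=a$. Since $R(I_{t+1};y)\subseteq R(I_t;y)$, we have $C_{t+1}(y)\subseteq C_t(y)$. Therefore

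$$\mu_{t+1}^y(a)\ \propto\ \tilde f(a)\,\mu_t^y(a)\qquad(a\in C_{t+1}(y)).\tag{2}$$

**Algorithm for $E_I[O]$.**

1. For each variable $v$, let $\mu_0^v$ be proportional to $\lambda$ on $C_0(v)$.
2. For each $t$ in turn and each $v$, let $y$ list $v$ and the variables of constraint $t+1$. Build $\mu_t^y$ by (1), obtain $\mu_{t+1}^y$ by (2), and store its marginal $\mu_{t+1}^v$.
3. For each part $A$ with $|A|\le m$, build the final law on its variables by (1), and compute the mean of $g_A$ under that law.
4. Output the sum of these means.

The output is correct by (T3). Polynomially many tables of bounded size are computed. Every entry is a quotient of two sums of weights of assignments, and so has polynomial bit length over $\mathbb K$. ∎

## 4. What an oracle for the mean reveals

Now let $(\mathcal M,O)$ be arbitrary. Call a function of instances or graphs, possibly with further input, *accessible* if the following holds. For every $\Delta$ there is a $\Delta'$ such that, on inputs of degree at most $\Delta$, the function reduces to $\mathrm{AVG}(\mathcal M,O)$ on instances of degree at most $\Delta'$.

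In this section we use accessibility to construct an adjacency satisfying (T1) and (T3). The first task is to separate the terms of the observable.

**Lemma 13.** *Fix integers $m\ge0$ and $j$. Let $Z,P_0,\dots,P_m$ be unknown $\mathbb K$-linear combinations of the sequences $k\mapsto\beta_i^k$, where $\beta_1,\dots,\beta_n\in\mathbb K$ are given and nonzero. Suppose we are given*

$$\rho(k)=\frac1{Z(k)}\sum_{i=0}^m\binom ki P_i(k),\qquad 1\le k\le(m+1)n^2,$$

*and that $Z$ is nonzero at these points and at $j$. Then every $P_i(j)/Z(j)$ can be computed in polynomial time.*

**Proof.** Solve a linear system to find combinations $Z',P_i'$ with $Z'(j)=1$ and $\sum_i\binom kiP_i'(k)=\rho(k)Z'(k)$ at the given points. Rescaling $Z,P_i$ shows that a solution exists.

The sequence $\sum_i\binom ki(P_iZ'-P_i'Z)(k)$ vanishes at $(m+1)n^2$ consecutive integers. It is a combination of the sequences $\binom ki\gamma^k$, where $\gamma$ ranges over at most $n^2$ distinct nonzero numbers. These sequences form a basis for the solutions of a linear recurrence of order at most $(m+1)n^2$, so all coefficients vanish. Hence $P_iZ'=P_i'Z$ identically, and the answer is $P_i'(j)$. ∎

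**Lemma 14.** *Given $I$, a solution, and a part $A$ with $|A|\le m$, the value $E_I[g_A]$ is accessible.*

**Proof.** For a set $B$ of at most $m$ variables and constraints, put $O^B=\sum_{A\supseteq B}g_A$. It suffices to show that $E_I[O^B]$ is accessible, since the values $E_I[g_A]$ then follow by subtraction, starting with the largest parts. We use induction on $|B|$. The case $B=\emptyset$ is the oracle itself.

Choose $t\in B$, taking a constraint if $B$ contains one, and let $B'=B\setminus\{t\}$. If $t$ is a constraint, let $J=\{t\}$. Otherwise let $J$ consist of $t$ and all constraints in which it occurs. In both cases $J\cap B'=\emptyset$. Form $I_k$ by replacing $J$ with $k$ copies of itself, all attached to the same outside variables. Then $I_1=I$, and the given solution extends to $I_k$ by copying.

Given the values of the outside variables occurring in $J$, one copy of $J$ contributes a known total weight. Let $\beta_1,\dots,\beta_n$ be the positive values of this weight. Their number is bounded in terms of the degree of $I$. For $k\ge1$, the partition function $Z(k)$ of $I_k$ is a combination of the $\beta_l^k$.

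Sort the parts of $I_k$ containing $B'$ by the number $i\le m$ of copies that they meet. There are $\binom ki$ equivalent choices of these copies, and the other copies contribute a factor $\beta_l^{k-i}$. Thus $E_{I_k}[O^{B'}]$ has the form required by Lemma 13, and it is accessible by induction. A part of $I$ meets $J$ exactly when it contains $t$, so $P_1(1)/Z(1)=E_I[O^B]$. Only boundedly many copies are used, so the degree stays bounded. ∎

A *ported instance* is an instance with a distinguished tuple $y$ of distinct variables, its ports. We abbreviate $R(I;y)$ to $R(I)$, and put

$$Z_I(a)=\frac1{\lambda(a)}\sum_{\sigma(y)=a}w_I(\sigma).$$

If $IJ$ is obtained by gluing $I$ and $J$ along their ports, then $Z_{IJ}(a)=Z_I(a)Z_J(a)$. We will use Dedekind's lemma that distinct nonzero multiplicative functions on a commutative semigroup are linearly independent.

The next lemma deals with cancellation. Let $\mathcal I$ be a nonempty family of ported instances that is closed under gluing. Its members may come with solutions, which are glued too. Let $Q$ be a finite nonempty set of tuples on which all $Z_I$, $I\in\mathcal I$, are positive. Regard $Z_I$ as a vector in $\mathbb R_{>0}^Q$, and multiply vectors coordinatewise.

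Let $\Gamma$ be the group of positive vectors satisfying every relation $\prod_a x_a^{n_a}=1$, with integer exponents, that all the $Z_I$ satisfy. The exponent vectors form a lattice, so finitely many relations define $\Gamma$. Monomials that agree on all $Z_I$ agree on $\Gamma$. By Dedekind's lemma, therefore,

$$\text{a polynomial that vanishes at every }Z_I,\ I\in\mathcal I,\text{ vanishes on }\Gamma.\tag{3}$$

Fix $q,h\in\mathbb K^Q$ with $q>0$. For nonempty $X\subseteq Q$ put

$$\Phi_X(x)=\frac{\sum_{a\in X}q_ah_ax_a}{\sum_{a\in X}q_ax_a},\qquad\Phi=\Phi_Q.$$

**Lemma 15.** *Suppose $\Phi(Z_I)$ is accessible on $\mathcal I$. Write $a\equiv b$ if $Z_I(a)/Z_I(b)$ is accessible on $\mathcal I$. Then $\Phi_X=\Phi$ on $\Gamma$, for every class $X$ of this equivalence relation. The same holds for families of ported graphs in a fixed bipartite system.*

**Proof.** Consider the group

$$H=\{t\in\Gamma:\Phi(tx)=\Phi(x)\text{ for all }x\in\Gamma\}.$$

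For fixed $x\in\Gamma$ and every $t\in H$,

$$\sum_a q_a\,(h_a-\Phi(x))\,x_a\,t_a=0.$$

Partition $Q$ according to the character $t\mapsto t_a$ of $H$. By Dedekind's lemma, the coefficients in each block sum to zero. That is, $\Phi_X(x)=\Phi(x)$ for each block $X$. It remains to show that $a\equiv b$ whenever $a,b$ lie in one block, for then every class is a union of blocks.

Quadratic forms on $\mathbb R^Q$ form a space of finite dimension. We can therefore fix $J_1,\dots,J_n\in\mathcal I$ such that a quadratic form vanishing at every $Z_{J_i}$ vanishes at every $Z_I$, and hence on $\Gamma$.

Suppose $x,x'\in\Gamma$ satisfy $\Phi(xZ_{J_i})=\Phi(x'Z_{J_i})$ for all $i$. Clearing denominators in the equation $\Phi(xs)=\Phi(x's)$ gives a quadratic form in $s$, so this equation holds for all $s\in\Gamma$. Thus $x'/x\in H$, and $x_a/x_b=x_a'/x_b'$.

Consequently $x_a/x_b$ is a function of the $n$ numbers $\Phi(xZ_{J_i})$. By the Tarski–Seidenberg theorem, the graph of this function is described by a fixed Boolean combination of polynomial sign conditions over $\mathbb K$.

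For $x=Z_I$ the $n$ numbers are $\Phi(Z_{IJ_i})$, and are accessible. Substitute them. Exactly one real number satisfies the resulting conditions, namely $Z_I(a)/Z_I(b)\in\mathbb K$. It must be a root of one of the substituted polynomials that is not identically zero, since otherwise a whole interval would satisfy the conditions. Find the roots in $\mathbb K$ by polynomial time factorization [13], and test each one. ∎

We can now define the adjacency. **From here to the end of Section 5, $a\sim b$ means that $Z_I(a)/Z_I(b)$ is accessible, given a ported instance $I$ and two solutions, extending $a$ and $b$ respectively.**

This relation is reflexive and symmetric. If $a\sim b$ and $S(a',b')\subseteq S(a,b)$, then $a'\sim b'$. To see this, take an input for $(a',b')$, identify ports carrying the same pair of values, and add isolated ports to fill the remaining positions of $(a,b)$. Neither operation changes the ratio. So $\sim$ comes from an adjacency.

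We cannot assume that $\sim$ is transitive: the ratios $a:b$ and $b:c$ tell us nothing about $a:c$ on instances where $b$ is infeasible. Likewise, Lemma 15 yields a ratio only when all of $Q$ is feasible. Overcoming this is the main issue raised by zero weights.

Call a set *definable* if it equals $R(I)$ for some ported instance $I$.

**Lemma 16.** *Every nonempty $X\subseteq D^k$ lies in a least definable set $\langle X\rangle$, which can be computed from $X$. For fixed $X$, solutions of an instance extending the members of $X$ yield, in polynomial time, solutions extending the members of $\langle X\rangle$.*

**Proof.** Let $X=\{a^1,\dots,a^n\}$. Build an instance $U$ with one variable labeled by each element of $D^n$, and $k$ further variables as ports, the $i$-th labeled $(a_i^1,\dots,a_i^n)$. Include every constraint satisfied by each of the $n$ coordinates of the labels. Then $X\subseteq R(U)$.

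Suppose $I$ has solutions $\sigma^j$ extending $a^j$. Map its ports to those of $U$, and every other variable $v$ to $(\sigma^1(v),\dots,\sigma^n(v))$. Constraints go to constraints, so every solution of $U$ pulls back to a solution of $I$ with the same port values. Hence $\langle X\rangle=R(U)$. ∎

**Lemma 17.** *Fix $Q\subseteq D^k$ and $q,h\in\mathbb K^Q$ with $q>0$. Suppose $\Phi_{R(I)\cap Q}(Z_I)$ is accessible, given $I$ with $R(I)\cap Q\ne\emptyset$ and a solution extending each member of $R(I)$. Then for every $I$, the value $\Phi_X(Z_I)$ is the same for all connected components $X$ of the graph that $\sim$ induces on $R(I)\cap Q$.*

**Proof.** Fix $I$, put $\omega_a=q_aZ_I(a)$, and call $\Phi_X(Z_I)$ the *mean* of $X$. We prove by induction on $|R|$ that, for every definable $R\subseteq R(I)$, all components of $R\cap Q$ have the same mean. We may assume $R\cap Q\ne\emptyset$.

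Apply Lemma 15, with index set $R\cap Q$, to the family of instances $J$ with $R(J)=R$, each supplied with solutions for all members of $R$. Fix one such instance $U$. Then $R(IU)=R$, so the restriction of $Z_I$ to $R\cap Q$ equals $Z_{IU}/Z_U$ and belongs to $\Gamma$. Hence all classes of $\equiv$ have the same mean. Since $a\sim b$ implies $a\equiv b$, every class is a union of components. It suffices to compare two distinct components $X,X'$ within one class.

For definable $R'\subseteq R$ put

$$G(R')=\sum_{a\in X\cap R'}\ \sum_{b\in X'\cap R'}(h_a-h_b)\,\omega_a\omega_b.$$

Let $G^\circ(R')$ be the part of this sum coming from pairs with $\langle\{a,b\}\rangle=R'$. Then

$$G(R')=\sum_{R''\subseteq R'\text{ definable}}G^\circ(R'').\tag{4}$$

If $R'\ne R$, the sets $X\cap R'$ and $X'\cap R'$ are unions of components of $R'\cap Q$. By induction they have equal means or one is empty, so $G(R')=0$. Applying (4) in order of increasing size gives $G^\circ(R')=0$ for all $R'\ne R$. Therefore $G(R)=G^\circ(R)$.

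We claim that the last sum is empty. Suppose $a\in X$, $b\in X'$ and $\langle\{a,b\}\rangle=R$. Given any instance $J$ with solutions extending $a$ and $b$, Lemma 16 provides solutions for all of $R$. So $JU$ belongs to our family. Since $a\equiv b$, the ratio $Z_{JU}(a)/Z_{JU}(b)$ is accessible, and it is a fixed multiple of $Z_J(a)/Z_J(b)$. Thus $a\sim b$, contradicting $X\ne X'$.

Hence $G(R)=0$, which says that $X$ and $X'$ have the same mean. ∎

**Corollary 18.** *The relation $\sim$ satisfies (T1) and (T3).*

**Proof.** For (T3), regard $A$ as an instance all of whose variables are ports. Take $Q=R(A)$, $q=w_A$ and $h=g_A$. For any ported instance $J$ we have $R(J)\cap Q=R(JA)$, and the mean in Lemma 17 is $E_{JA}[g_A]$. It is accessible by Lemma 14. Every instance with $A$ as a part has the form $JA$, so (T3) follows.

For (T1), let $a\sim b$ with $a\ne b$, and use the ports $(y,z)$. Take $Q=\{a,b\}\times D^{|z|}$ and $q_{(a,c)}=q_{(b,c)}=\lambda(c)$. Let $h$ be the indicator of the tuples beginning with $b$. The mean is $Z_I(b)/(Z_I(a)+Z_I(b))$. If only one of $a,b$ is feasible it is $0$ or $1$, and otherwise it is accessible because $a\sim b$.

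By Lemma 17, every component of $R(I;y,z)\cap Q$ divides its weight between $a$ and $b$ in the same proportion as the whole set does. Such a component therefore has the same probability given $\sigma(y)=a$ as given $\sigma(y)=b$. The intersection of a cell with $Q$ is a union of these components. ∎

## 5. Hardness in the remaining case

Assume in this section that $\mathrm{AVG}(\mathcal M,O)$ is not #**P**-hard under any degree bound. Then no accessible function is #**P**-hard under any degree bound. We will deduce (T2), beginning with a version for positive matrices.

**Lemma 19.** *Consider a bipartite system over $\mathbb K$ with a strictly positive matrix $B$ on $X\times Y$, and let $u,u'\in X$, $c\in Y$. Suppose $Z_G(u,c)/Z_G(u',c)$ is accessible on bipartite multigraphs $G$ with one left and one right port. Then, on a single edge, the probability that the right end has value $c$ is the same given $u$ as given $u'$ at the left end.*

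**Proof.** Allow any tuple of distinct ports. For tuples $a,b$ over $X\sqcup Y$ with matching sides, write $a\approx b$ if $Z_G(a)/Z_G(b)$ is accessible. All assignments are solutions, so this is an equivalence relation. As before, it depends only on $S(a,b)$ and is inherited by subsets.

Apply Lemma 15 with the choice of $Q,q,h$ used above for (T1). We obtain, whenever $a\approx b$, for every graph and every $\approx$-class $C$ of extended tuples,

$$P(\sigma(y,z)\in C\mid\sigma(y)=a)=P(\sigma(y,z)\in C\mid\sigma(y)=b).\tag{5}$$

Let $e$ list $X\sqcup Y$. Say that values $x,x'$ belong to the same *block* if $(e,x)\approx(e,x')$. For any tuple $a$ containing every value,

$$(a,x_1,\dots,x_n)\approx(a,x_1',\dots,x_n')\iff x_i,x_i'\text{ share a block for every }i.\tag{6}$$

The forward implication follows by passing to subsets of pairs. For the reverse, change one coordinate at a time.

*Step 1: $B$ has rank one on each product $X_0\times Y_0$ of blocks.* Let $W(G)$ be the partition function with values restricted to $X_0$ and $Y_0$. Consider adding an edge $vw$ to $G$. Use as ports some new isolated vertices carrying $e$, together with $v$ and $w$. Let $z$ list all other vertices.

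By (5) and (6), the probability that all of $z$ takes values in $X_0\cup Y_0$ is the same for every value $(x,s)\in X_0\times Y_0$ of $(v,w)$. Hence

$$\frac{W(G+vw)}{W(G)}=\frac{\sum_{(x,s)\in X_0\times Y_0}\lambda(x)\lambda(s)Z_G(e,x,s)B(x,s)}{\sum_{(x,s)\in X_0\times Y_0}\lambda(x)\lambda(s)Z_G(e,x,s)}.$$

The right side is accessible by (6), using a fixed finite set of ratios. Adding the edges one at a time shows that $W$ is accessible. By Theorem 9, the submatrix has rank one.

*Step 2: columns $s,s'$ in one block are proportional.* Apply (5) to $(e,s)\approx(e,s')$, in the graph whose only edge joins the last port to an extra left vertex $z$. By (6), each block $X_0$ receives the same probability at $z$ given $s$ as given $s'$. By Step 1, the conditional laws within $X_0$ also agree. So the two laws of $\sigma(z)$ agree, and the columns are proportional.

*Step 3.* By (5), if two tuples are equivalent, then every extension of either is equivalent to some extension of the other. Using this twice, extend $(u,c)\approx(u',c)$ to tuples $a\approx b$ that each contain every value. Then $(a,c)\approx(b,c)$, since the pair $(c,c)$ already occurs in $S(a,b)$.

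Apply (5) to the class of $(a,c)$, in the graph whose only edge joins the first port to an extra right vertex. By (6), the block of $c$ has the same probability given $u$ as given $u'$. By Step 2, the share of $c$ within its block does not depend on the left value. ∎

**Lemma 20.** *The relation $\sim$ satisfies (T2).*

**Proof.** Fix $I,y,z$, and let $(u,c)$ and $(u',c)$ lie in one cell. Consider the bipartite system with matrix $M(x,s)=Z_I(x,s)$, indexed by the values of $y$ and $z$, and with the product activities.

A bipartite graph $G$ gives an instance of $\mathcal M$ as follows. Put a copy of $y$ at each left vertex, a copy of $z$ at each right vertex, and a copy of $I$ along each edge. This instance has the same partition functions, with or without ports, as the bipartite system on $G$. Its degree is bounded when that of $G$ is.

Every $(x,s)\in R(I;y,z)$ gives an explicit solution of this instance, by using one fixed solution of $I$ on every edge. So we can multiply accessible ratios along a path from $(u,c)$ to $(u',c)$ in their cell. It follows that $Z_G(u,c)/Z_G(u',c)$ is accessible.

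Connected components of $G$ without ports cancel from this ratio. We may therefore restrict $M$ to the rows $X$ and columns $Y$ of the connected component of its support that contains $u,u',c$. Let $\Lambda_X,\Lambda_Y$ be the diagonal matrices of activities. Replacing every edge by a path of length $2k+1$ replaces $M$ by

$$B_k=(M\Lambda_YM^{\mathsf T}\Lambda_X)^kM.$$

For every sufficiently large $k$, the matrix $B_k$ is strictly positive, and Lemma 19 gives

$$B_k(u,c)\sum_s\lambda(s)B_k(u',s)=B_k(u',c)\sum_s\lambda(s)B_k(u,s).\tag{7}$$

The singular value decomposition of $\Lambda_X^{1/2}M\Lambda_Y^{1/2}$ shows that $B_k=\sum_i\gamma_i^kM_i$ for all $k\ge0$, with fixed matrices $M_i$ and numbers $\gamma_i>0$. Thus the difference of the two sides of (7) is a combination of exponentials in $k$ with positive bases. It vanishes for all large $k$, and hence also at $k=0$. At $k=0$, equation (7) is (T2). ∎

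**Proof of Theorem 2, conclusion.** If the problem is not #**P**-hard under any degree bound, Corollary 18 and Lemma 20 show that $(\mathcal M,O)$ is tame. ∎

## 6. Deciding tameness

We reduce identities between partition functions to isomorphisms between powers of the model. This strategy is due to Dyer and Richerby [9], and is also used in [8, 14]. The isomorphism lemma is a form of theorems of Lovász [15] and Young [19]. We include its short proof.

Two values are *twins* if replacing one by the other in a single argument never changes any $f\in\mathcal F$. Merging twins and adding their activities preserves every $Z_I(a)$.

**Lemma 21.** *Let $\mathcal M,\mathcal M'$ be models without twins, with corresponding constraint functions. Then $Z_I(a)=Z_I'(a')$ for all ported instances $I$ if and only if some isomorphism of the models takes $a$ to $a'$.*

**Proof.** Sufficiency is clear. Say that $a$ *matches* $a'$ if the equality holds for all $I$. In that case, on instances with one more port,

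$$\sum_x\lambda(x)Z_I(a,x)=\sum_{x'}\lambda'(x')Z_I'(a',x').$$

By Dedekind's lemma, each multiplicative function has the same total coefficient on both sides. The coefficients are positive, so every extension of either tuple matches an extension of the other. We may thus assume that each tuple contains every value of its domain.

Instances with a single constraint on the ports show that the correspondence $a_i\leftrightarrow a_i'$ preserves every constraint function. Since there are no twins, it is a bijection $\pi$. The same reasoning shows that $(a,x)$ matches only $(a',\pi x)$, and conversely. Comparing coefficients gives $\lambda(x)=\lambda'(\pi x)$. ∎

**Proof of Theorem 3.** There are finitely many adjacencies, and we test each one. Lemma 16 lets us list the nonempty definable sets $R$ of arity at most $N$.

On instances with $R(I)=R$, the cells are known. After clearing denominators, each of (T1)–(T3) becomes a finite list of explicit equations $p(Z_I)=0$, where $p$ is a polynomial in the coordinates indexed by $R$. For (T3) we first remove the constraints of $A$, as in Corollary 18.

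Such an equation holds for all $I$ with $R(I)=R$ if and only if

$$p(Z_I)\prod_{a\in R}Z_I(a)=0\quad\text{for all ported instances }I.\tag{8}$$

One direction is immediate. For the other, the product vanishes unless $R(I)\supseteq R$. In that case the restriction of $Z_I$ to $R$ lies in the group $\Gamma$ of the family $\{J:R(J)=R\}$, as in Lemma 17, and (3) applies.

By Dedekind's lemma, (8) holds exactly when its coefficients cancel after we collect monomials that are equal as functions of $I$. A monomial of degree $d$ is a ported partition function of $\mathcal M^d$. By Lemma 21, equality of two monomials is decided by merging twins and searching for an isomorphism between two finite models. ∎

## 7. Models with positive weights

**Proof of Theorem 6.** If the orbit averages agree, the adjacency defined by the automorphisms satisfies Definition 1.

Conversely, fix an adjacency satisfying Definition 1. All assignments are solutions, so the cells do not depend on the instance. Write $a\simeq b$ if $a,b$ lie in one cell. This relation is preserved by deleting, repeating and permuting coordinates.

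We first claim that $a\simeq b$ and $a_i=a_j$ imply $b_i=b_j$. Put $u=b_i$ and $u'=b_j$. Every tuple over $\{u,u'\}$ lies in the cell of the constant tuple $(a_i,\dots,a_i)$. Apply Lemma 11 to a single constraint on distinct variables, with $y$ one of them, $z$ the rest, and $c=(u,\dots,u)$. It shows that $u$ and $u'$ give proportional functions in that position. This holds for every $f$ and every position, so $u=u'$.

Now let $a\simeq b$ have length at most $m$, and let $e$ list $D$. By Lemma 10, $(a,e)\simeq(b,e')$ for some $e'$. By the claim and the symmetry of $\simeq$, there is a permutation $\pi$ with $e'=\pi e$ and $b=\pi a$.

Let $y$ consist of $|D|$ isolated variables. Let $z$ be either one more isolated variable or the distinct variables of a single constraint. By the claim, the cell of $(e,c)$ contains no other extension of $e$, and no extension of $\pi e$ other than $(\pi e,\pi c)$. Applying (T1) along a path from $e$ to $\pi e$ gives

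$$P(\sigma(z)=c)=P(\sigma(z)=\pi c).$$

The two choices of $z$ show that $\pi$ preserves $\lambda$ and every $f$. So $\pi$ is an automorphism, and every orbit is a union of cells. Weights are constant on orbits, and (T3) with $I=A$ completes the proof. ∎

**Proof of Corollary 7.** For independent samples $\sigma,\sigma'$, four times the susceptibility is the mean of

$$O=\tfrac12\Big(\sum_v(\sigma(v)-\sigma'(v))\Big)^2.$$

The interaction matrix of $\mathcal M^2$ is positive and nonsingular, so Theorem 6 applies. Its entries are $\beta$ raised to the Hamming distance, and automorphisms therefore preserve that distance.

For a part consisting of two variables with values $(x,x')$ and $(s,s')$, we have $g_A=(x-x')(s-s')$. Its average is $2$ over pairs at distance zero and $-2$ over pairs at distance two. So the pair is not tame, and Theorem 2 gives hardness on multigraphs of bounded degree.

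It remains to reduce multigraphs to simple graphs. The nonzero terms of $O$ involve no constraints. For such an observable the proof of Lemma 14 only copies vertices, which preserves simplicity. An oracle for simple graphs thus gives each $E[g_A]$ on simple graphs of bounded degree.

Given a multigraph with $n$ edges, replace every edge by a path of length $k+2$, where $k\ge1$. The result is simple. Let $\gamma_1,\gamma_2$ be the eigenvalues of the product of the activity and interaction matrices. This product is diagonalizable, and its eigenvalues are real and nonzero. Enlarge $\mathbb K$ to contain them.

For a set $A$ of original vertices, the numerator and denominator of $E[g_A]$ are combinations of the sequences $(\gamma_1^i\gamma_2^{n-i})^k$, $0\le i\le n$. Lemma 13 recovers their quotient at $k=-1$, which is the value for the original multigraph. Finally, variance is additive over connected components, so connected graphs suffice. ∎

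## 8. Discussion

The observable entered the hardness proof only through Lemma 14. The other lemmas concern an arbitrary quotient of the form $\Phi$, and may be useful wherever a counting problem is accessible only after normalization.

Several questions remain. We have not classified the promise problem in which a solution is guaranteed to exist but is not supplied. Nor have we tried to make the test of Theorem 3 efficient. Nonnegativity is used throughout, and signed weights would need new arguments.

Our reductions also let a variable occur more than twice. They therefore do not cover Holant problems, and in particular the theorem of [17] on matchings is not a special case of Theorem 2. A classification of averages in that setting is the natural next step.
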